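# The Projection Complexity of Dynamic Regret in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic regret and interval dynamic regret measure how well an online learner copes with a changing environment. Zhao, Xie, Zhang and Zhou (2025) optimize both with one projection onto the feasible domain per round, hence $T$ projections in $T$ rounds. We show that polynomially fewer projections suffice in every fixed dimension $d\ge2$, and we determine the exact exponent. Let $\kappa$ be the largest integer with $2^{\kappa+1}+\kappa\le d+1$, and let

$$\alpha_d=1-\frac{2+2^{-\kappa}}{d+2-\kappa}.$$

We give a deterministic algorithm that projects at most once in any round and $\widetilde O_d(T^{\alpha_d})$ times in total. It has the minimax dynamic regret $O(\sqrt{T(1+P_T)})$ and a small-loss bound on every interval, with regret constants independent of $d$. We also prove that every algorithm with this dynamic regret, even a randomized one, needs $\Omega_d(T^{\alpha_d})$ projections.

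## 1. Introduction

In online convex optimization, a learner chooses $x_t$ from a convex domain $\mathcal X\subset\mathbb R^d$ in each round $t\in[T]$ and then pays $f_t(x_t)$ for a convex function $f_t$. When the environment drifts, the best fixed decision is a weak benchmark, and the learner is asked to compete with decisions that change.

### 1.1 Dynamic Regret and Interval Dynamic Regret

For an interval $I=[a,b]\subseteq[T]$ and comparators $u_t\in\mathcal X$, write

$$\mathrm{Reg}_I=\sum_{t\in I}\big(f_t(x_t)-f_t(u_t)\big),\qquad P_I=\sum_{t=a+1}^b\|u_t-u_{t-1}\|,\qquad F_I^u=\sum_{t\in I}f_t(u_t).$$

Let $F_I^*=\min_{u_a,\dots,u_b}(F_I^u+P_I)$. The subscript $T$ refers to $I=[T]$.

The case $I=[T]$ is the *dynamic regret* (Zinkevich, 2003), whose minimax rate is $\sqrt{T(1+P_T)}$ (Zhang et al., 2018). Fixed comparators on all intervals give the *adaptive regret* (Daniely et al., 2015). Arbitrary comparators on all intervals give the *interval dynamic regret* (Zhang et al., 2020; Cutkosky, 2020), which contains the other two.

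### 1.2 Online Ensembles and the Number of Projections

The standard methods combine many gradient-descent learners, each of which computes the Euclidean projection $\Pi_{\mathcal X}$ in every round. Zhao et al. (2025) reduced the cost to one projection per round for all three measures. Later work sharpens the regret in other respects (Xie et al., 2026; Wang et al., 2026), but still projects in every round.

Projections can be skipped by holding each decision for several rounds, as in Jacobsen and Cutkosky (2022, Appendix K), but this inflates the regret. Projection-free methods use other oracles (Garber and Kretzu, 2022; Mhammedi, 2022). For linear optimization oracles, trade-offs between calls and static regret are studied by Aggarwal (2026) and Weibel et al. (2026). We know of no published method that attains the optimal dynamic regret on general convex domains with $T^{1-\Omega(1)}$ oracle calls.

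### 1.3 Contributions and Techniques

We determine the total number of projections needed for optimal dynamic regret and interval dynamic regret, up to logarithmic factors. Table 1 gives the comparison. Some values of the exponent are

$$\alpha_2=\tfrac14,\qquad \alpha_3=\tfrac25,\qquad \alpha_4=\tfrac12,\qquad \alpha_5=\tfrac7{12},\qquad \alpha_9=\tfrac34 .$$

**Table 1.** Projection counts and regret orders. Here $\Lambda=\log(2+F_T^*)$. The interval bounds assume smooth non-negative losses.

| Measure | Reference | Per round | Total | Regret |
|---|---|---|---|---|
| Dynamic | Zhao et al. (2025), Thm. 2 | $1$ | $T$ | $\sqrt{T(1+P_T)}$ |
| Dynamic | Theorem 2 | $\le1$ | $\widetilde O_d(T^{\alpha_d})$ | $\sqrt{T(1+P_T)}$ |
| Dynamic | Theorem 3 (lower bound) | any | $\Omega_d(T^{\alpha_d})$ | $\sqrt{T(1+P_T)}$ |
| Interval dynamic | Zhao et al. (2025), Thm. 5 | $1$ | $T$ | $\sqrt{(F_I^u+P_I)(P_I+\Lambda)\log F_I^*}$ |
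| Interval dynamic | Theorem 2 | $\le1$ | $\widetilde O_d(T^{\alpha_d})$ | $\sqrt{(F_I^u+P_I+\Lambda)(P_I+\Lambda)}$ |

Our learners project onto the convex hull of earlier oracle answers. This creates an affine error in each round. Two new tools control the sum of these errors along all comparator paths.

- **A packing bound along curves (Lemma 1).** We cache oracle answers in Macbeath regions, a standard device in convex approximation (Arya et al., 2017). Caching also appears in the lazy Frank–Wolfe methods of Braun et al. (2017). Dudley's (1974) bound describes the cost of approximating the whole domain. We bound the cost of approximating it along short curves, and this bound produces the exponent $\alpha_d$.
- **Probes that pay for their own movement (Lemma 2).** It suffices to approximate the domain near polylogarithmically many moving points. They are built from the functional Steiner point of Sellke (2020); see also Argue et al. (2020). The new feature is that their movement enters the error bound with a negative sign. When they move quickly, we can therefore afford a coarser approximation.

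Our results concern oracle calls. We do not bound the arithmetic between calls, and the algorithm as written is not practical.

### 1.4 Assumptions

**Assumption 1.** The domain $\mathcal X$ is compact and convex, contains $0$, and has diameter at most $D$.

**Assumption 2.** Each $f_t$ is convex, and $\|\nabla f_t(x)\|\le G$ on $\mathcal X$.

**Assumption 3** (only for small-loss bounds). Each $f_t$ is non-negative and $L$-smooth on $\mathbb R^d$.

The learner knows $d\ge2$, $T\ge2$, $G$ and $D$. It accesses $\mathcal X$ only through calls to $\Pi_{\mathcal X}$, and all its decisions must be feasible. We rescale so that $G=D=1$. Then $\mathcal X$ lies in the unit ball $\mathcal Y$.

Throughout, $k=d-1$. The symbols $\lesssim$, $O_d$ and $\Omega_d$ hide constants depending only on $d$, and $\widetilde O_d$ also hides powers of $\log T$.

### 1.5 Outline

Section 2 develops the lazy projection mechanism. Section 3 applies it to interval dynamic regret. Section 4 gives the lower bound, and Section 5 concludes. The proofs are in the appendices.

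## 2. The Lazy Projection Mechanism

### 2.1 A Brief Review of the One-Projection Reduction

Zhao et al. (2025) run their ensemble on $\mathcal Y$ and project only its combined output. They rely on the following fact (Cutkosky, 2020, Theorem 2), which refines Cutkosky and Orabona (2018). Given $y$, $x=\Pi_{\mathcal X}[y]$ and a vector $g$, one can compute, with no further call, a vector $\tilde g$ such that

$$\|\tilde g\|\le\|g\|,\qquad \langle g,x-u\rangle\le\langle\tilde g,y-u\rangle\quad\text{for all }u\in\mathcal X. \tag{1}$$

This requires a new projection whenever $y$ changes. The mechanism below reuses old ones.

### 2.2 Caching Projections along Short Curves

Let $\mathcal K$ be the convex hull of $0$ and all oracle answers so far. A call at $z$ with answer $x$ also gives the valid inequality $\langle z-x,u-x\rangle\le0$ for $u\in\mathcal X$. Let $\mathcal U\subseteq\mathbb R^d$ be the set defined by all these inequalities. Then $\mathcal K\subseteq\mathcal X\subseteq\mathcal U$.

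For $\tau\in(0,1]$, call a point $z$ *$\tau$-resolved* if

$$\operatorname{dist}(z,\mathcal K)\le7\tau\qquad\text{or}\qquad\operatorname{dist}(z,\mathcal U)\ge\tau .$$

A resolved point stays resolved. A call at $z$ resolves it, since afterwards $\operatorname{dist}(z,\mathcal K)\le\|z-x\|\le\operatorname{dist}(z,\mathcal U)$.

Put $\mathcal X_\tau=\mathcal X+\tau\mathcal Y$. For $x\in\mathcal X$, let $\mathcal M(x)=\{v:x\pm v\in\mathcal X_\tau\}$ be its centered Macbeath region. Appendix A.1 uses $O(d^2\log(2/\tau))$ calls to find a centered ellipsoid $\mathcal E_x$ such that, after these calls,

$$\mathcal M(x)\subseteq\mathcal E_x,\qquad x+\tfrac1{2d}\mathcal E_x\subseteq\mathcal K+\tau\mathcal Y. \tag{2}$$

We call $x+\frac1{4d}\mathcal E_x$ the *cell* with center $x$.

A *$\tau$-cache* keeps a list of cells, initially empty. When a requested point $z$ is already $\tau$-resolved, it does nothing. Otherwise it computes $x=\Pi_{\mathcal X}[z]$. If $x$ lies in none of its cells, it also builds and stores the cell with center $x$. All caches share $\mathcal K$ and $\mathcal U$.

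**Lemma 1.** *A $\tau$-cache makes $O_d(\tau^{-k/2}\log^2(2/\tau))$ calls on any sequence of requests. Suppose further that all requests lie on $m$ curves, each of length at most $\tau W$. Then, for every $M\ge1$ and $j\in[k]$ with $M^{2^{j-1}}\le W$, the number of calls is*

$$\lesssim\log^2(2/\tau)\Big(\frac{mW}{M}+M^{2^j-1}\tau^{-(k-j)/2}\Big).$$

One call per distance $\tau$ travelled would cost $mW$. The lemma saves a factor $M$, apart from a term that does not depend on the curves.

### 2.3 Probes That Pay for Their Movement

The next lemma tells the cache where to look. Norms $\|\cdot\|_\infty$ are taken over $\mathcal Y$.

**Lemma 2.** *For every integer $n\ge1$ there are positive integers $B=O_d(n^{d+1})$ and $A=O_d(n^{d+2})$, and a deterministic online rule with the following property. It receives continuous convex functions $\phi_1,\phi_2,\dots$ on $\mathcal Y$. After $s\ge0$ of them it holds $B$ points $z_s^\beta\in\mathcal Y$, called probes. Their movement $\mu_s=\max_\beta\|z_s^\beta-z_{s-1}^\beta\|$ satisfies $\mu_s\le3A\|\phi_s\|_\infty$. Moreover, for all $a\le b$ and $u_a,\dots,u_b\in\mathcal Y$,*

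$$\sum_{s=a}^b\Big(\min_\beta\phi_s(z_s^\beta)+\frac{\mu_s}A\Big)\le\sum_{s=a}^b\phi_s(u_s)+\sum_{s=a+1}^b\|u_s-u_{s-1}\|+4+2^{-n}\sum_{s=a}^b\|\phi_s\|_\infty. \tag{3}$$

The comparator's loss has coefficient exactly one in (3), even though the probes' movement is charged on the left.

### 2.4 The Mechanism

Set

$$J=\lfloor\tfrac12\log_2T\rfloor+1,\qquad Q=T^{\alpha_d},\qquad W=2\sqrt{T/Q},\qquad n=\lceil\log_2(3JT)\rceil .$$

Take $A$ and $B$ from Lemma 2, and let $\delta=1/(18AJ^2T)$.

A *lazy projector* has a scale $\varepsilon\in[T^{-1/2},1]$. It owns one copy of the rule in Lemma 2 and one cache for each tolerance $\varepsilon,2\varepsilon,4\varepsilon,\dots$ up to $1$. It processes each input in $1/\delta$ internal steps, called *ticks*. Ticks are numbered consecutively across inputs and grouped into *epochs* of $\lfloor W/(\delta J\varepsilon)\rfloor$ ticks.

**Algorithm 1 (lazy projector).** On an input $y$ with $\operatorname{dist}(y,\mathcal K)\le\varepsilon$, do the following at each of the next $1/\delta$ ticks $s$.

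1. Let $\ell_s$ be the sum of $\mu_{s'}$ over the earlier ticks $s'$ of the current epoch.
2. Let $\tau_s$ be the smallest of $\varepsilon,2\varepsilon,4\varepsilon,\dots$ that is at least $\frac1W\min\{1,\frac{\ell_s}{14A}\}$.
3. Request every probe $z_{s-1}^\beta$ from the $\tau_s$-cache.
4. Compute $p_s=\Pi_{\mathcal K}[y]$, which needs no oracle call. Let $e_s(u)=\langle y-p_s,u-p_s\rangle$.
5. Update the probes with $\phi_s(u)=\delta J\big(-e_s(u)+\frac{\varepsilon}{\tau_s}\operatorname{dist}(u,\mathcal U)\big)$.

Return the average of the points $p_s$ over these ticks.

Since $W\ge2$, every $\tau_s$ is at most $1$.

**Theorem 1.** *On any sequence of at most $T$ inputs $y_t$, Algorithm 1 makes $O_d(T^{\alpha_d}\log^{2d+7}T)$ calls. Its outputs $y_t^+$ lie in $\mathcal K$, and there are affine functions $E_t$ with*

$$\|y_t^+-u\|^2\le\|y_t-u\|^2+2E_t(u)\quad\text{for all }u. \tag{4}$$

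*For every range $I$ of consecutive inputs and all comparators $u_t\in\mathcal X$,*

$$\sum_{t\in I}E_t(u_t)\le\frac{P_I+20}{J}+7\varepsilon^2|I|. \tag{5}$$

An exact projection satisfies (4) with $E_t=0$. The two terms in (5) are no larger in order than terms already present in the analysis of gradient descent.

## 3. Interval Dynamic Regret Minimization

### 3.1 A Brief Review

An algorithm for this measure needs base-learners that cover the unknown path length and a meta-algorithm that follows the best of them on each interval. Zhang et al. (2019) and Zhao et al. (2025) obtain problem-dependent logarithms by measuring time through accumulated loss, and we keep that idea. Our meta-algorithm combines it with multi-rate Prod (Gaillard et al., 2014) and weight sharing (Herbster and Warmuth, 1998). Its prior is a two-sided version of the one in Zhang et al. (2018).

### 3.2 An Algorithm with Sublinearly Many Projections

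**Base-algorithm.** For $j\in[J]$, let $\eta_j=2^{-j-1}$ and $x_{1,j}=0$. Learner $j$ owns $J$ lazy projectors, one for each power of two in $[T^{-1/2},1]$. Given $g_t=\nabla f_t(x_t)$, it picks the smallest such scale that is at least $\eta_j\|g_t\|$. It sends $x_{t,j}-\eta_jg_t$ to that projector and takes the output as $x_{t+1,j}$.

**Meta-algorithm.** Let $c_t=\min\{1,f_t(x_t)\}$ under Assumption 3, and $c_t=1$ otherwise. Put $C_t=c_1+\dots+c_t$. Define the prior

$$q_j=\frac1{2j(j+1)}+\frac1{2(J+1-j)(J+2-j)} .$$

Starting from $w_{1,j}=q_j$, play and update by

$$x_t=\frac{\sum_j\eta_jw_{t,j}x_{t,j}}{\sum_j\eta_jw_{t,j}},\qquad w_{t+1,j}=w_{t,j}\big(1+\eta_j\langle g_t,x_t-x_{t,j}\rangle\big)+\frac{q_j}{1+C_{t-1}}-\frac{q_j}{1+C_t}. \tag{6}$$

**Scheduling.** The *lazy ensemble* just described makes its calls in bursts. To spread them out, we add a *backup ensemble*. It runs (6) over ordinary gradient-descent learners on $\mathcal Y$, plays the projection of their combination, and updates with $\tilde g$ from (1).

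The lazy ensemble plays the next round whenever its update is complete. If it is waiting for an oracle answer, the backup takes the next two rounds. The backup computes one decision, plays it twice, and updates with the average of the two losses and of the two values $c_t$. The oracle serves the backup in the first of these rounds and the lazy ensemble in the second. Each ensemble sees only its own rounds.

**Theorem 2.** *Under Assumptions 1 and 2, this algorithm always plays in $\mathcal X$. Each round uses one gradient, at most one function value and at most one projection. The total number of projections is*

$$O_d\big(T^{\alpha_d}\log^{2d+9}T\big).$$

*For every interval $I$ and all comparators in $\mathcal X$, with absolute constants,*

$$\mathrm{Reg}_T=O\big(\sqrt{T(1+P_T)}\big),\qquad \mathrm{Reg}_I=O\big(\sqrt{|I|(\log T+P_I)}\big).$$

*Under Assumption 3 it also satisfies, with a constant depending only on $L$,*

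$$\mathrm{Reg}_I=O\Big(\sqrt{(F_I^u+P_I+\Lambda)(P_I+\Lambda)}\Big),\qquad\Lambda=\log(2+F_T^*).$$

*For intervals starting at round $1$, one may replace $\Lambda$ by $\log\log(16+F_T^*)$.*

**Remark 1.** The algorithm never uses more projections than those of Zhao et al. (2025), in any round or dimension. Its interval bound also removes the factor $\sqrt{\log F_I^*}$ from their Theorem 5. The additive term $\Lambda$ occurs in their proof too, where it is treated as lower order. We do not obtain the gradient-variation bounds of Xie et al. (2026).

## 4. A Matching Lower Bound

Call a randomized algorithm *feasible* if, on every instance satisfying Assumptions 1 and 2, all its decisions lie in the domain with probability one.

**Theorem 3.** *For each $d\ge2$ there is $c_d>0$ with the following property. Let $\lambda\ge1$ and $T\ge\lambda^2/c_d$. There are a polytope, a fixed sequence of linear losses and a comparator sequence on which every feasible algorithm with*

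$$\mathbb E[\mathrm{Reg}_T]\le\lambda\sqrt{T(1+P_T)}$$

*makes at least $c_d(T/\lambda^2)^{\alpha_d}$ projections in expectation.*

Thus the exponent in Theorem 2 is optimal, even if polylogarithmic factors are allowed in the regret.

**Remark 2.** The polytope is a grid lifted to a paraboloid, and the comparator visits all its vertices. A grid with equal sides gives the exponent $(d-1)/(d+2)$, which is smaller than $\alpha_d$ for $d\ge5$. The hardest grid has $M,M^2,M^4,\dots$ points along its first sides. The same repeated squaring appears in Lemma 1.

## 5. Conclusion

In dimension $d$, optimal dynamic regret and interval dynamic regret take $\widetilde\Theta_d(T^{\alpha_d})$ projections. One projection per round is therefore polynomially more than necessary in each fixed dimension. Since $\alpha_d\to1$, no fixed polynomial saving holds in all dimensions. It remains open to reach this count with polylogarithmic arithmetic per round, and to find the right logarithmic and dimension-dependent factors.

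## Appendix A. Omitted Details for the Lazy Projection Mechanism

### A.1 Building a Cell

We use a symmetric shallow-cut ellipsoid method (Grötschel et al., 1988). Start with $\mathcal E=2\mathcal Y\supseteq\mathcal M(x)$. Let $v_1,\dots,v_d$ be the semi-axes of $\mathcal E$, and project the $2d$ points $x\pm v_i/(2\sqrt d)$.

If all these points are within $\tau$ of their projections, stop. Their convex hull contains $x+\mathcal E/(2d)$, so (2) holds.

Otherwise some test point $x+v$ is farther than $\tau$ from $\mathcal X$. Let $\xi$ be the unit vector pointing from its projection to it. Then $\langle\xi,v'\rangle<\langle\xi,v\rangle$ for all $v'\in\mathcal M(x)$. By symmetry, in linear coordinates where $\mathcal E$ is the unit ball, $\mathcal M(x)$ lies in a slab $|\langle w,v'\rangle|\le1/(2\sqrt d)$ with $\|w\|=1$. Hence it lies in

$$\{v':(1-1/d)\|v'\|^2+4\langle w,v'\rangle^2\le1\}.$$

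Replace $\mathcal E$ by this ellipsoid and repeat.

The quadratic form has determinant at least $4(1-1/d)^{d-1}\ge4/e>1$, so the volume shrinks by a constant factor. Since $\tau\mathcal Y\subseteq\mathcal M(x)$, there are $O(d\log(2/\tau))$ iterations.

### A.2 Facts on Self-Concordant Barriers

Every convex body $\mathcal Z\subset\mathbb R^d$ has a self-concordant barrier $\psi$ on its interior with parameter $\nu=O(d)$ (Nesterov and Nemirovskii, 1994, Theorem 2.5.1). Its Hessian is positive definite. Write $\|v\|_x^2=v^\top\nabla^2\psi(x)v$. We use three standard properties at an interior point $x$ (Nesterov, 2004, Sections 4.1–4.2).

- **(B1)** If $\|w-x\|_x\le t<1$, then $w$ is interior, and $(1-t)\|v\|_x\le\|v\|_w\le\|v\|_x/(1-t)$ for all $v$.
- **(B2)** $\langle\nabla\psi(x),v\rangle\le\sqrt\nu\,\|v\|_x$ for all $v$.
- **(B3)** If $x\pm v\in\mathcal Z$, then $\|v\|_x\le\bar\nu:=\nu+2\sqrt\nu$.

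The barrier appears only in the analysis.

### A.3 Proof of Lemma 1

**Calls per cell.** Consider a request $z$ that causes a call but no new cell. Assign it to an existing cell containing $x=\Pi_{\mathcal X}[z]$. Before the call, $\operatorname{dist}(z,\mathcal K)>7\tau$, while $\operatorname{dist}(x,\mathcal K)\le\tau$ by (2). So $\|z-x\|>6\tau$. Let $v=(z-x)/\|z-x\|$.

Let $(z',x',v')$ be an earlier request assigned to the same cell. By (2), the point $x'+(x'-x)/2$ lies in $\mathcal X_\tau$. Since $v'$ is an outer normal of $\mathcal X$ at $x'$, this gives $\langle v',x'-x\rangle\le2\tau$. If $\langle v,v'\rangle\ge1/2$, then before the call at $z$ we would have

$$\operatorname{dist}(z,\mathcal U)\ge\langle v',z-x'\rangle>3\tau-2\tau=\tau,$$

and $z$ would already be resolved. The unit vectors assigned to one cell are therefore more than $1$ apart, so there are at most $3^d$ of them. Each cell thus accounts for $O_d(\log(2/\tau))$ calls. It remains to count the centers.

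**Separation of centers.** Let $\psi$ be a barrier for $\mathcal X_\tau$. By (B1), $\mathcal M(x)$ contains the unit ball of $\|\cdot\|_x$. Hence a center $x'$ created after $x$ satisfies $\|x'-x\|_x>1/(4d)$.

Put $t=1/(20d)$. The sets $\{w:\|w-x\|_x\le t\}$, one for each center, are disjoint. Indeed, a common point and two uses of (B1) would give

$$\|x'-x\|_x\le t+\frac t{(1-t)^2}<\frac1{4d}.$$

Let $\sigma_0(x)\le\dots\le\sigma_k(x)$ be the semi-axis lengths of the unit ball of $\|\cdot\|_x$. By (B3) and (B1), they lie in $[\tau/\bar\nu,2]$. Divide the centers into $O_d(\log(2/\tau))$ classes according to

$$\rho\le\bar\nu\,\sigma_0(x)<2\rho,\qquad\rho\in\{\tau,2\tau,4\tau,\dots\}.$$

Fix one class.

**A local volume inequality.** Fix a Euclidean ball of radius $r$. Around each center $x$ of the class in this ball, take the box $R_x$ aligned with the axes of $\|\cdot\|_x$, with half-sides $\min\{\sigma_i(x),r\}/(20d^{3/2})$. These boxes lie in the disjoint sets above. For $w\in R_x$, (B1) and (B2) give

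$$\nabla^2\psi(w)\succeq\tfrac12\nabla^2\psi(x),\qquad\|\nabla\psi(w)\|\le2\sqrt\nu/\sigma_0(x)\lesssim1/\rho .$$

The map $w\mapsto w+r\rho\nabla\psi(w)$ is injective, being the gradient of a strictly convex function. It sends all the boxes into one ball of radius $O_d(r)$. Its Jacobian determinant on $R_x$ is $\gtrsim\prod_i(1+r\rho/\sigma_i(x)^2)$. Comparing volumes and dividing by $r^d$ gives

$$\sum_x\prod_{i=0}^k\omega(\sigma_i(x))\lesssim1,\qquad\omega(\sigma)=\min\Big\{1,\frac\sigma r\Big\}\Big(1+\frac{r\rho}{\sigma^2}\Big). \tag{7}$$

We have $\omega(\sigma)\ge1$ for $\sigma\ge r$, and $\omega(\sigma)=\sigma/r+\rho/\sigma$ for $\sigma\le r$. Consequently,

$$\omega(\sigma)\ge\min\{1,\rho/\sigma\},\qquad\omega(\sigma)\ge\min\{1,\sqrt{\rho/r}\},\qquad\omega(\sigma_0(x))\gtrsim1 .$$

**Counting by shape.** Put $M_i=M^{2^{i-1}}$, so that $M_1\cdots M_{i-1}=M_i/M$. Say that a center has *type* $i\in[j]$ if $i$ is the first index in $[j]$ with $\sigma_i(x)>\rho M_i$.

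For type $i$, use (7) with $r=\rho M_i$. The factors with $1\le l<i$ are at least $1/M_l$, and those with $l\ge i$ are at least $1$. Thus a ball of radius $r$ contains $\lesssim M_i/M$ centers of this type.

Projection is nonexpansive, so the centers lie on $m$ curves of length at most $\tau W\le\rho W$. Since $M_i\le W$, these curves are covered by $2mW/M_i$ balls of radius $r$. There are therefore $\lesssim mW/M$ centers of type $i$.

For centers with no type, use (7) with the ball $\mathcal Y$ and $r=1$. Each product is $\gtrsim(M_1\cdots M_j)^{-1}\tau^{(k-j)/2}$. So there are $\lesssim M^{2^j-1}\tau^{-(k-j)/2}$ such centers.

Summing over types and classes proves the second claim. The last count does not use the curves, and with $j=0$ it proves the first claim. ∎

### A.4 Proof of Lemma 2

**Work function.** Following Sellke (2020), define $\Phi_0=0$ and

$$\Phi_s(x)=\min_{y\in\mathcal Y}\{\Phi_{s-1}(y)+\phi_s(y)+\|x-y\|\},\qquad\Phi_s^*(\theta)=\min_{x\in\mathcal Y}\{\Phi_s(x)-\langle\theta,x\rangle\}.$$

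Both functions are $1$-Lipschitz. For $s\ge1$ and $\|\theta\|\le1$, minimizing over $x$ first gives

$$\Phi_s^*(\theta)=\min_{y\in\mathcal Y}\{\Phi_{s-1}(y)+\phi_s(y)-\langle\theta,y\rangle\}.$$

For almost every such $\theta$, the minimizer is $-\nabla\Phi_s^*(\theta)$. Thus $\Delta_s=\Phi_s^*-\Phi_{s-1}^*$ satisfies, almost everywhere on the unit ball,

$$\phi_s(-\nabla\Phi_s^*(\theta))\le\Delta_s(\theta),\qquad|\Delta_s(\theta)|\le\|\phi_s\|_\infty. \tag{8}$$

Set $u_{b+1}=u_b$. The definitions give

$$\Phi_s(u_{s+1})\le\Phi_{s-1}(u_s)+\phi_s(u_s)+\|u_{s+1}-u_s\|.$$

They also give $\Phi_b^*(\theta)\le\Phi_b(u_b)+1$ and $\Phi_{a-1}^*(\theta)\ge\Phi_{a-1}(u_a)-3$. Hence, for $\|\theta\|\le1$,

$$\sum_{s=a}^b\Delta_s(\theta)\le\sum_{s=a}^b\phi_s(u_s)+\sum_{s=a+1}^b\|u_s-u_{s-1}\|+4. \tag{9}$$

**The probes.** Let $\Theta=\{\theta\in\mathbb R^d_{\ge0}:\sum_i\theta_i\le1\}\subseteq\mathcal Y$, and put $\theta_0=1-\sum_{i=1}^d\theta_i$. For $\beta\in\mathbb Z_{\ge0}^{d+1}$ with $|\beta|=\sum_i\beta_i\le n+1$, let $D_\beta$ be the Dirichlet density on $\Theta$ proportional to $\prod_{i=0}^d\theta_i^{\,n+1-\beta_i}$.

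If $|\beta|\le n$, then $D_\beta$ vanishes on the boundary of $\Theta$. The formula $\int_\Theta\prod_i\theta_i^{\gamma_i}=\prod_i\gamma_i!/(|\gamma|+d)!$ gives, for $i\in[d]$,

$$\partial_iD_\beta=h_\beta\,(D_{\beta+\mathbf e_i}-D_{\beta+\mathbf e_0}),\qquad h_\beta=(d+1)(n+1)-|\beta|+d\le(d+1)(n+2). \tag{10}$$

The probes are indexed by the $B=\binom{n+d+1}{d+1}$ vectors with $|\beta|\le n$. Let $\pi_\beta\propto2^{-|\beta|}$ be a probability distribution on them, so that $\pi_\beta\le2^{-|\beta|}$. Define

$$y_s^\beta=-\int_\Theta D_\beta\nabla\Phi_s^*,\qquad\bar y_s=\sum_\beta\pi_\beta y_s^\beta,\qquad z_s^\beta=(1-\pi_\beta)\bar y_s+\pi_\beta y_s^\beta .$$

These are averages of points of $\mathcal Y$.

**Loss of the best probe.** Fix $s$, and put

$$m_\beta=\int_\Theta\Delta_sD_\beta,\qquad\bar m=\sum_{|\beta|\le n}\pi_\beta m_\beta,\qquad\Gamma=\max_{|\beta|\le n}\pi_\beta(\bar m-m_\beta)\ge0 .$$

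Jensen's inequality and (8) give $\phi_s(z_s^\beta)\le(1-\pi_\beta)\bar m+\pi_\beta m_\beta$. Therefore

$$\min_\beta\phi_s(z_s^\beta)\le\bar m-\Gamma. \tag{11}$$

The numbers $\pi_\beta(\bar m-m_\beta)$ sum to zero, so $\sum_\beta\pi_\beta|m_\beta-\bar m|\le2B\Gamma$.

**Movement.** Integration by parts and (10) show that the $i$-th coordinate of $y_s^\beta-y_{s-1}^\beta$ equals $h_\beta(m_{\beta+\mathbf e_i}-m_{\beta+\mathbf e_0})$.

For $|\beta|<n$, we have $\pi_\beta=2\pi_{\beta+\mathbf e_i}=2\pi_{\beta+\mathbf e_0}$. For $|\beta|=n$, we use $\pi_\beta\le2^{-n}$ and (8). Together these give

$$\sum_{|\beta|\le n}\pi_\beta|m_{\beta+\mathbf e_i}-m_{\beta+\mathbf e_0}|\le8B\Gamma+2B\,2^{-n}\|\phi_s\|_\infty .$$

With $A=16d(d+1)(n+2)B$, it follows that

$$\mu_s\le2\sum_\beta\pi_\beta\|y_s^\beta-y_{s-1}^\beta\|\le A\big(\Gamma+2^{-n}\|\phi_s\|_\infty\big).$$

Since $\Gamma\le2\|\phi_s\|_\infty$, we get $\mu_s\le3A\|\phi_s\|_\infty$. Combining the last display with (11) gives

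$$\min_\beta\phi_s(z_s^\beta)+\frac{\mu_s}A\le\bar m+2^{-n}\|\phi_s\|_\infty .$$

Sum over $s$, and integrate (9) against the density $\sum_\beta\pi_\beta D_\beta$. This proves (3). ∎

### A.5 Proof of Theorem 1

**The distance inequality.** Each $p_s$ lies in $\mathcal K$, and

$$\|p_s-u\|^2=\|y-u\|^2-\|y-p_s\|^2+2e_s(u).$$

Let $E_t$ be the average of $e_s$ over the ticks of input $t$. Convexity gives (4).

**The cumulative error.** The function $e_s$ is $\varepsilon$-Lipschitz and nonpositive on $\mathcal K$, which contains $0$. So $e_s(z)\le\varepsilon\operatorname{dist}(z,\mathcal K)\le\varepsilon$ on $\mathcal Y$. Each probe $z_{s-1}^\beta$ is $\tau_s$-resolved when $\phi_s$ is formed. In either case of that definition,

$$\phi_s(z_{s-1}^\beta)\ge-7\delta J\varepsilon\tau_s .$$

Because $\varepsilon\le\tau_s\le1$, the function $\phi_s$ is $2\delta J$-Lipschitz, and $\|\phi_s\|_\infty\le3\delta J$. Thus $\mu_s\le9A\delta J$, and

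$$\min_\beta\phi_s(z_s^\beta)\ge-7\delta J\varepsilon\tau_s-18A\delta^2J^2 .$$

There are at most $T/\delta$ ticks. By the choices of $\delta$ and $n$, the terms $18A\delta^2J^2$ sum to at most $1$, and so do the terms $2^{-n}\|\phi_s\|_\infty$.

Apply (3) to the ticks of $I$, using comparator $u_t$ at all ticks of input $t$. Since $\phi_s=-\delta Je_s$ on $\mathcal X$,

$$J\sum_{t\in I}E_t(u_t)\le P_I+6+7J\varepsilon^2|I|+\sum_s\Big(7\delta J\varepsilon(\tau_s-\varepsilon)-\frac{\mu_s}A\Big). \tag{12}$$

By construction, $\tau_s-\varepsilon\le\frac2W\min\{1,\frac{\ell_s}{14A}\}$. An epoch has at most $W/(\delta J\varepsilon)$ ticks. So the ticks of $I$ in one epoch satisfy

$$\sum_s7\delta J\varepsilon(\tau_s-\varepsilon)\le\min\Big\{14,\ \frac{\max_s\ell_s}A\Big\}.$$

Every epoch that meets these ticks, except possibly the first, starts among them. For such an epoch, $\max_s\ell_s\le\sum_s\mu_s$, so its contribution to (12) is nonpositive. The first epoch contributes at most $14$. This proves (5).

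**Two facts about the exponent.** We have

$$\kappa+1\le k,\qquad\alpha_d\ge\frac k{k+3}. \tag{13}$$

Both are immediate for $\kappa=0$. For $\kappa\ge1$, the first follows from $4+\kappa\le d+1$. The second is equivalent to $(1-2^{-\kappa})(d+2)\ge3\kappa$. It follows from $d\ge4$ when $\kappa=1$, and from $2^{\kappa+1}-2\ge3\kappa$ when $\kappa\ge2$.

**The number of calls.** There are $O(\log T)$ caches. We show that each makes $\lesssim ABJ\,Q\log^2T$ calls. This proves the stated count, since $ABJ\lesssim\log^{2d+4}T$.

If $d=2$, the first bound of Lemma 1 suffices, as $\tau^{-1/2}\le T^{1/4}=Q$. It also suffices whenever $\tau\ge1/W$, because (13) gives $W^{k/2}\lesssim Q$.

Now let $d\ge3$ and $\tau<1/W$. Then (13) gives $W\lesssim Q$. Whenever this cache is used, $\ell_s\le14AW\tau$. So in each epoch its requests lie on initial pieces of the $B$ polygonal probe paths, each of length at most $14AW\tau$. There are at most $1+2TJ\varepsilon/W$ epochs. Hence Lemma 1 applies with

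$$mW\lesssim ABJ\,(W+T\varepsilon).$$

As $\tau\ge\varepsilon$, it is enough to find $M\ge1$ and $j\in\{0,\dots,k\}$, with either $j=0$ or $M^{2^{j-1}}\le W$, such that

$$\frac{T\varepsilon}M\le Q,\qquad\Xi_j:=M^{2^j-1}\varepsilon^{-(k-j)/2}\le Q .$$

The case $j=0$ uses the first bound of Lemma 1.

If $\varepsilon\le Q/T$, take $M=1$ and $j=k$.

Otherwise take $M=T\varepsilon/Q>1$, and let $j$ be the number of indices $i\in[k]$ with $M^{2^{i-1}}\le\varepsilon^{-1/2}$. This choice is allowed because $\varepsilon^{-1/2}\le W$. It minimizes $\Xi_j$, because the ratios $\Xi_i/\Xi_{i-1}=M^{2^{i-1}}\sqrt\varepsilon$ increase with $i$. So it suffices to bound one of $\Xi_\kappa$ and $\Xi_{\kappa+1}$ by $Q$.

As a function of $\varepsilon$,

$$\Xi_i=(T/Q)^{2^i-1}\,\varepsilon^{(2^{i+1}+i-d-1)/2}.$$

By the definition of $\kappa$, $\Xi_\kappa$ is nonincreasing in $\varepsilon$ and $\Xi_{\kappa+1}$ is increasing. Put $H=T^{1/(d+2-\kappa)}$. At $\varepsilon=H^{-2}$ we have $M=H^{2^{-\kappa}}$, and

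$$\Xi_\kappa=\Xi_{\kappa+1}=H^{d-\kappa-2^{-\kappa}}=Q .$$

Therefore $\min\{\Xi_\kappa,\Xi_{\kappa+1}\}\le Q$ for every $\varepsilon$. ∎

## Appendix B. Omitted Details for Interval Dynamic Regret Minimization

We prove Theorem 2. For $I=[a,b]$, put

$$G_I=\sum_{t\in I}\|\nabla f_t(x_t)\|^2,\qquad\Lambda_I=\ln(2+C_{a-1})+\ln\ln(16+G_I).$$

We first analyze each ensemble on its own sequence of at most $T$ steps.

**Base-regret.** Every $x_{t,j}$ lies in $\mathcal K$, so all inputs to the lazy projectors are valid. Write $\eta=\eta_j$. By (4),

$$\eta\langle g_t,x_{t,j}-u_t\rangle\le\tfrac12\|x_{t,j}-u_t\|^2-\tfrac12\|x_{t+1,j}-u_t\|^2+\tfrac12\eta^2\|g_t\|^2+E_t(u_t).$$

Over $I$, the distance terms sum to at most $\frac12+P_I$.

The scale used in round $t$ satisfies $\varepsilon_t^2\le4\eta^2\|g_t\|^2+4/T$. Passing to a subsequence does not increase path length. Adding (5) over the learner's $J$ projectors therefore gives

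$$\sum_{t\in I}E_t(u_t)\le P_I+48+28\eta^2G_I .$$

Hence

$$\sum_{t\in I}\langle g_t,x_{t,j}-u_t\rangle\le\frac{49+2P_I}{\eta_j}+29\eta_jG_I. \tag{14}$$

For the backup, the same calculation applies to $\tilde g_t$, with $E_t=0$ and distance terms summing to at most $2+2P_I$. So (14) holds for it too.

**Meta-regret.** Let $r_{t,j}=\langle g_t,x_t-x_{t,j}\rangle$. For the backup, read $\tilde g_t$ for $g_t$ and the unprojected combination for $x_t$. Then

$$|r_{t,j}|\le2\|g_t\|,\qquad|\eta_jr_{t,j}|\le\tfrac12,\qquad\sum_j\eta_jw_{t,j}r_{t,j}=0 .$$

Thus the weights stay positive, and their sum never exceeds $2$.

The regret in round $t$ is at most $c_t$. If $\sum_{t\in I}c_t<1$, then $\mathrm{Reg}_I<1$. Otherwise let $a'\in I$ be the first round with $C_{a'}-C_{a-1}\ge1$. The additive terms in (6) give learner $j$ total weight at least $q_j/(2+C_{a-1})^2$ during rounds $a,\dots,a'$. Since $w_{b+1,j}\le2$, some $t_0\in[a,a']$ satisfies

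$$\prod_{t=t_0+1}^b(1+\eta_jr_{t,j})\le\frac{2(2+C_{a-1})^2}{q_j}.$$

Using $\ln(1+x)\ge x-x^2$ for $x\ge-\frac12$, we obtain

$$\sum_{t=t_0+1}^br_{t,j}\le\frac1{\eta_j}\ln\frac{2(2+C_{a-1})^2}{q_j}+4\eta_jG_I .$$

Rounds $a,\dots,t_0$ contribute at most $2$ to the regret. On the remaining rounds, use convexity and (14), together with (1) for the backup. For every $j\in[J]$, this gives

$$\mathrm{Reg}_I=O\Big(\frac{\ln(2+C_{a-1})+\ln(1/q_j)+P_I}{\eta_j}+\eta_jG_I\Big). \tag{15}$$

**Scheduling.** The bound (15) is deterministic, so it holds however the rounds are divided between the ensembles. Apart from at most two boundary rounds, $I$ consists of an interval of lazy steps and an interval of complete backup pairs.

The regret of a pair $(t,t+1)$ is at most twice the regret of its averaged loss against $u_t$, plus $\|u_{t+1}-u_t\|$. For each ensemble, the path length is at most $P_I$, the squared gradient norms sum to at most $G_I$, and the preceding clock value is at most $C_{a-1}+1$. So (15) holds for the combined algorithm.

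The lazy ensemble has $J^2$ projectors. By Theorem 1, it asks for $O_d(T^{\alpha_d}\log^{2d+9}T)$ calls. Each of these causes one backup call, and no round has two calls. All decisions lie in $\mathcal K$ or are oracle answers, so they are feasible.

**Worst-case bounds.** Note that $\frac1{4\sqrt T}\le\eta_J\le\frac1{2\sqrt T}$.

For $I=[T]$, choose the largest $\eta_j\le\sqrt{(1+P_T)/T}$. Then $2^{J-j}\le4\sqrt{1+P_T}$, so $\ln(1/q_j)=O(1+P_T)$. Since $1+P_T\le T$, (15) gives $\mathrm{Reg}_T=O(\sqrt{T(1+P_T)})$.

For a general $I$, choose the largest $\eta_j\le\sqrt{(\Lambda_I+P_I)/G_I}$, taking $j=1$ if $G_I=0$. Either $j=1$ or $2^j\le\sqrt{G_I}$, so $\ln(1/q_j)=O(\Lambda_I)$. Therefore

$$\mathrm{Reg}_I=O\Big(\sqrt{G_I(\Lambda_I+P_I)}+\Lambda_I+P_I\Big). \tag{16}$$

We have $G_I\le|I|$, $\Lambda_I=O(\log T)$ and $\mathrm{Reg}_I\le|I|$. These give the worst-case interval bound.

**Small-loss bound.** Assumption 3 implies the standard self-bounding inequality $\|\nabla f_t(x)\|^2\le2Lf_t(x)$, as one sees by evaluating $f_t$ at $x-\nabla f_t(x)/L$. Thus $G_I\le2LF_I^x$, where $F_I^x=\sum_{t\in I}f_t(x_t)$. By (16) and the AM–GM inequality,

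$$F_I^x\le2F_I^u+O(\Lambda_I+P_I). \tag{17}$$

For $I=[T]$ we have $\Lambda_I\le\ln2+\ln\ln(16+2LF_T^x)$. Minimizing (17) over the comparators then gives $F_T^x=O(1+F_T^*)$.

For every interval, $C_{a-1}\le F_T^x$ and $G_I\le2LF_T^x$. Hence $\Lambda_I=O(\log(2+F_T^*))$, and $\Lambda_I=O(\log\log(16+F_T^*))$ when $a=1$. Substituting these bounds and (17) into (16) completes the proof. ∎

## Appendix C. Omitted Details for the Lower Bound

We prove Theorem 3.

**The instance.** Fix an integer $M\ge4$, to be chosen below. Put

$$H=M^{2^\kappa},\qquad N_i=\min\{M^{2^{i-1}},H\}\ \ (i\in[k]),\qquad h=\frac1{2kH^2}.$$

By (13), $N:=N_1\cdots N_k=H^{d-\kappa}/M$. For $m\in\prod_{i=1}^k\{0,\dots,N_i-1\}$, define

$$p_m=h\Big(N_1m_1,\dots,N_km_k,\tfrac12\|m\|^2\Big),\qquad g_m=\frac1{\sqrt d}\Big(-\frac{m_1}{N_1},\dots,-\frac{m_k}{N_k},1\Big).$$

Let $\mathcal X$ be the convex hull of the points $p_m$. It contains $p_0=0$ and has diameter at most $h\sqrt kH^2+hkH^2/2\le1$. Also $\|g_m\|\le1$, and

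$$\langle g_m,p_{m'}-p_m\rangle=\gamma\|m-m'\|^2,\qquad\gamma=\frac h{2\sqrt d}. \tag{18}$$

List the indices $m$ in odometer order, with $m_1$ changing fastest. For each $m$, use the loss $\langle g_m,\cdot\rangle$ and the comparator $p_m$ for $\lfloor T/N\rfloor$ rounds. In any remaining rounds, use the zero loss and keep the comparator fixed.

**Path length.** The total variation of $m_i$ is at most $2N/(N_1\cdots N_{i-1})$. A unit change in $m_i$ moves $p_m$ by at most $2hN_i$. Since $N_i\le MN_1\cdots N_{i-1}$,

$$P_T\le4khNM=2H^{d-\kappa-2}.$$

By (13), $d-\kappa-2\ge0$, so $1+P_T\le3H^{d-\kappa-2}$.

**Each call opens at most one cap.** Define

$$\mathcal C_m=\{x\in\mathcal X:\langle g_m,x-p_m\rangle<\gamma/2\}.$$

By (18), every representation of a point of $\mathcal C_m$ as a convex combination of the vertices gives $p_m$ weight above $1/2$. So the caps are disjoint.

For $m\ne0$, the set $\mathcal X\setminus\mathcal C_m$ also satisfies Assumption 1. Run the algorithm on it and on $\mathcal X$, with the same losses and random bits. A projection onto $\mathcal X$ that lands outside $\mathcal C_m$ is also the projection onto $\mathcal X\setminus\mathcal C_m$. So the two runs coincide if no answer in the run on $\mathcal X$ lies in $\mathcal C_m$. On that event, feasibility implies that the algorithm almost surely never plays in $\mathcal C_m$.

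Let $Z$ be the number of calls in the run on $\mathcal X$. Every round has non-negative regret, so almost surely

$$\mathrm{Reg}_T\ge\lfloor T/N\rfloor\,\frac\gamma2\,(N-1-Z).$$

**Choice of $M$.** Take the largest integer $M$ such that

$$4096\,k^2d\,\lambda^2H^{d+2-\kappa}\le T .$$

If $T/\lambda^2$ is large enough in terms of $d$, then $M\ge4$ and $4\le N\le T$. Maximality of $M$ gives

$$N=H^{d-\kappa-2^{-\kappa}}\gtrsim(T/\lambda^2)^{\alpha_d}.$$

If $\mathbb E[Z]\le N/4$, then

$$\mathbb E[\mathrm{Reg}_T]\ge\frac{T\gamma}8=\frac T{32k\sqrt d\,H^2}\ge2\lambda\sqrt{TH^{d-\kappa-2}}>\lambda\sqrt{T(1+P_T)},$$

which contradicts the assumed regret bound. Hence $\mathbb E[Z]>N/4$. ∎
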